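# An Empirical Bernstein Inequality below the Martingale Variance: Application to Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical Bernstein inequality of Peel, Anthoine and Ralaivola [2013], like its successors, controls the average risk of an online learner through the average of the variances of its losses. We prove a fully empirical inequality governed instead by the dispersion of the *averaged* loss $\bar f$, measured by $G_n=\frac12\mathbb E|\bar f(Z)-\bar f(Z')|$. In classification, $G_n$ never exceeds the average variance and can be arbitrarily smaller. The resulting rate is optimal for every law of $\bar f(Z)$, up to an iterated logarithm, and the leading constant cannot be lowered. When the averaged loss converges, the same interval adapts to the still smaller variance of $\bar f$.

## 1 INTRODUCTION

An online algorithm reads i.i.d. examples $Z_1,Z_2,\dots$ and, after $t$ of them, holds a hypothesis with loss function $f_t\in[0,1]$. We want a confidence bound on the average risk $R_n$ of the first $n$ hypotheses, which is the mean of $\bar f=\frac1n\sum_t f_t$ on a new example. The usual estimate is the online loss $\hat R_n=\frac1n\sum_t f_t(Z_{t+1})$ [Cesa-Bianchi et al., 2004, Cesa-Bianchi and Gentile, 2008]. Its error is a normalized martingale, of order $\sqrt{V_n/n}$, where $V_n$ is the average of the variances of the $f_t$. Peel et al. [2013] proposed to estimate $V_n$ by testing each $f_t$ on two examples.

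This martingale is now very well understood. Howard et al. [2021], Chugg and Ramdas [2025] and Orabona [2026] give time-uniform empirical Bernstein inequalities. Storopoli [2026] finds the exact worst-case tails of an adapted sum relative to its compensator. For a constant conditional mean, betting intervals [Waudby-Smith and Ramdas, 2024] now reach the Gaussian width [Martinez-Taboada and Ramdas, 2026]. Applied to the online losses, none of these results can go below the order $\sqrt{V_n/n}$, because $\hat R_n$ really fluctuates that much.

We go below it by changing the martingale. For each test point, we spread the losses differently over time while keeping their total. This gives a computable interval for $R_n$ whose half-length has the leading term

$$\sqrt{\frac{2\min\{V_n,G_n\}\ln(1/\delta)}{n}},\qquad G_n=\tfrac12\,\mathbb E|\bar f(Z)-\bar f(Z')|,$$

for small $\delta$, with no stability assumption on the algorithm. The average over time is now inside the absolute value, so fluctuations of the hypotheses cancel. The $n^{-3/4}$ remainder of Peel et al. also disappears. We further prove that $G_n$ cannot in general be replaced by the variance of $\bar f$.

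The closest earlier idea is to test a hypothesis on all later examples. Cesa-Bianchi et al. [2004] do so to select a hypothesis. The cram method of Jia et al. [2024] does so for successive differences of hypotheses, with asymptotic guarantees under a stability condition, and Wu et al. [2024] use a related telescoping in PAC-Bayes bounds. Our smoothing schedule is a bounded variant of this idea. To our knowledge, the nonlinear funnel schedule, the bound in $G_n$ and its optimality are new.

Section 2 fixes the notation and Section 3 proves the main inequality. Section 4 applies it to online learning and proves the lower bound. Section 5 treats an example in which the width drops from $n^{-1/2}$ to nearly $n^{-1}$.

## 2 PRELIMINARIES

### 2.1 Setting and Measures of Dispersion

Let $n\ge4$, let $Z_1,\dots,Z_{n+2}$ be i.i.d. with law $\mathcal D$, and let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. A sequence of functions is *adapted* if its $t$-th term is a jointly measurable function of its argument and of $Z_1,\dots,Z_t$. Throughout, $f_1,\dots,f_n$ are adapted with values in $[0,1]$.

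For a possibly random function $h$, write $Ph=\int h\,d\mathcal D$ and $\mathbb V(h)=Ph^2-(Ph)^2$. Put $F_t=f_1+\dots+f_t$ and $\bar f=F_n/n$. The target is

$$R_n=P\bar f=\frac1n\sum_{t=1}^n\mathbb E[f_t(Z_{t+1})\mid\mathcal F_t].$$

Let $H(x)=\mathcal D(\bar f\le x)$, and let $A_k=(F_n-F_{n-k})/k$ be the average of the last $k$ functions. We use the quantities

$$V_n=\frac1n\sum_{t=1}^n\mathbb V(f_t),\qquad \sigma_n^2=\mathbb V(\bar f),\qquad \tau_n^2=\frac1n\sum_{k=1}^{n-1}\mathbb V(A_k-\bar f),$$

$$G_n=\frac12\iint|\bar f(z)-\bar f(z')|\,d\mathcal D(z)\,d\mathcal D(z')=\int_0^1H(1-H).$$

Thus $G_n$ is half the Gini mean difference of $\bar f$. Jensen's inequality and $x^2\le|x|$ on $[-1,1]$ give $\sigma_n^2\le V_n$ and $\sigma_n^2\le G_n\le R_n(1-R_n)$. If the $f_t$ are $\{0,1\}$-valued, then $|\bar f(z)-\bar f(z')|\le\frac1n\sum_t(f_t(z)-f_t(z'))^2$, so

$$\sigma_n^2\le G_n\le V_n. \tag{1}$$

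### 2.2 The Inequality of Peel, Anthoine and Ralaivola

Let $\hat V_n=\frac1{2n}\sum_t(f_t(Z_{t+1})-f_t(Z_{t+2}))^2$. Theorem 2 of Peel et al. [2013] states that, with probability at least $1-\delta$,

$$R_n\le\hat R_n+\frac1n\sqrt{\Big(n\hat V_n+\sqrt{\tfrac n2\ln\tfrac2\delta}\Big)\ln\tfrac2\delta}+\frac2{3n}\ln\frac2\delta. \tag{2}$$

Their proof uses that $Z_{t+1}$ and $Z_{t+2}$ are i.i.d. given $\mathcal F_t$ for every $t\ge1$. This is our setting after conditioning on $Z_1$.

A factor 2 is missing under the outer square root of (2). For fair bits and $f_t(z)=z$, the central limit theorem shows that (2) fails with limiting probability $1-\Phi(\sqrt{\ln(2/\delta)})$, which is about $0.0029$ for $\delta=0.001$. We therefore compare with the Bernstein term $\sqrt{2V_n\ln(1/\delta)/n}$, and we do not use (2).

### 2.3 Bernstein Inequality for Nonnegative Sums

We need the following form of a bound of Freedman [1973].

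**Lemma 1.** *Let $Y_1,\dots,Y_m\in[0,b^2]$ be adapted random variables, and let $A$ be the sum of their conditional means. For $a,\ell>0$,*

$$\mathbb P\Big[A\le a,\ \ \sum_jY_j>\big(\sqrt a+b\sqrt{\ell/2}\big)^2\Big]\le e^{-\ell}.$$

*Proof.* By scaling take $b=1$. By convexity, $\exp(\lambda\sum Y_j-(e^\lambda-1)A)$ has mean at most one. For $0<\lambda<2$ we have $e^\lambda-1\le\lambda/(1-\lambda/2)$. Hence, outside an event of probability at most $e^{-\ell}$, $A\le a$ implies $\sum Y_j\le a/(1-\lambda/2)+\ell/\lambda$. Take the minimizing $\lambda$. □

## 3 EMPIRICAL BERNSTEIN INEQUALITY FOR THE AVERAGED LOSS

The target depends on the $f_t$ only through their sum. Any other adapted decomposition of this sum gives another estimator.

**Definition 1** (Schedule). A *schedule* $g$ of range $b$ consists of adapted functions $g_1,\dots,g_n$ with $\sup g_t-\inf g_t\le b$, and a data-dependent number $c$, such that $\bar f=c+\frac1n\sum_tg_t$ pointwise. Its variance is $V(g)=\frac1n\sum_t\mathbb V(g_t)$.

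Set $g_0=0$ and $T=\{1\le t\le n: n-t\text{ even}\}$. For $t\in T$, let $X_t$ and $X_t'$ be the values of $\frac12(g_{t-1}+g_t)$ at $Z_{t+1}$ and $Z_{t+2}$. Keeping the two-point variance estimate of Peel et al., define

$$\hat R(g)=c+\frac1n\sum_{t\in T}(X_t+X_t'),\qquad \hat V(g)=\frac1n\sum_{t\in T}(X_t-X_t')^2.$$

Fix an integer $K\ge1$ and put $\rho=1+1/K$. We use three constructions, which Lemmas 4 to 6 show to be schedules.

**Funnel schedules** ($b=2$). At time $t$, the final value $\bar f(z)$ is known to lie between $\alpha_t=F_t(z)/n$ and $\beta_t=\alpha_t+1-t/n$. For a distribution function $\Pi$ on $[0,1]$, set

$$g_t(z)=n\int_{\alpha_{t-1}}^{\alpha_t}\Pi-n\int_{\beta_t}^{\beta_{t-1}}(1-\Pi),\qquad c=\int_0^1(1-\Pi). \tag{3}$$

**Tracking schedule** ($b=5$). Let $m_0=0$ and $m_t=m_{t-1}+e_t$, where $e_t=2$ if $F_{t-1}(Z_t)>m_{t-1}$ and $e_t=-1$ otherwise. Apply (3) to the functions $\tilde f_t=(f_t-e_t+2)/4$, with $\Pi$ the distribution function of the point mass at $1/2$, and call the result $\tilde g_t$. Set $g_t=4\tilde g_t$ and $c=m_n/n$.

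**Smoothing schedule** ($b=2$). With $a=K+1$, set $c=0$ and

$$g_t=\frac{a}{n-t+a}\Big(F_t-\sum_{s<t}g_s\Big). \tag{4}$$

The choice $a=1$ would test each $f_t$ uniformly on all later examples. Speeding this rule up by a constant factor is a device from speed scaling [Bansal et al., 2009].

Fix $0<\delta<1$ and put $\ell_0=\ln(12/\delta)$. The finite family $\mathcal G$ contains the following schedules, each with a budget $\ell_g$:

- the tracking and smoothing schedules, with $\ell_g=\ell_0$;
- for each $N\in\{2,4,8,\dots\}$ with $N<2Kn$, and each $K$-tuple in $\{(i-\frac12)/N:1\le i\le N\}$, the funnel schedule whose $\Pi$ is the empirical distribution function of the tuple, with $\ell_g=\ell_0+(K+1)\ln N$.

For $0<v\le b^2$ let $L_g(v)=\ell_g+2\ln(2+\log_\rho(b^2/v))$. Define the empirical radius

$$r(g)=\inf\left\{\sqrt{\frac{2\rho vL_g(v)}n}+\frac{bL_g(v)}n\ :\ 0<v\le b^2,\ v\ge\hat V(g)\right\}. \tag{5}$$

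Taking $v=\max\{\hat V(g),1/n\}$ gives a closed-form upper bound. Both $\hat R(g)$ and $r(g)$ are computed from the values $f_t(Z_s)$ alone.

**Theorem 1** (Empirical Bernstein inequality for the averaged loss). *Let $\hat g$ minimize $r(g)$ over $\mathcal G$ and put $r_n=r(\hat g)$. Define*

$$\gamma_n=\max\{G_n,\tfrac1n\},\qquad s_n=\max\Big\{\min\big\{V_n,(\sigma_n+(K+1)\tau_n)^2\big\},\tfrac1n\Big\},$$

$$L(v)=\ln\frac{12}\delta+2\ln\Big(2+\log_\rho\frac{25}v\Big),\qquad L'=L(\gamma_n)+(K+1)\ln\frac{2K}{\gamma_n}.$$

*With probability at least $1-\delta$, we have*

$$\Big|\frac1n\sum_{t=1}^n\mathbb E[f_t(Z_{t+1})\mid\mathcal F_t]-\hat R(\hat g)\Big|\le r_n,$$

*together with the three bounds*

$$r_n\le\rho^2\sqrt{\frac{2\gamma_nL'}n}+\frac{5L'}n, \tag{6}$$

$$r_n\le16\sqrt{\frac{G_nL(\gamma_n)}n}+\frac{26L(\gamma_n)}n, \tag{7}$$

$$r_n\le\rho^{3/2}\sqrt{\frac{2s_nL(s_n)}n}+\frac{5L(s_n)}n. \tag{8}$$

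Section 4.2 shows that (6) has the optimal constant and that (7) has the optimal rate up to the iterated logarithm. Bound (8) recovers the Bernstein term in $V_n$ with no $n^{-3/4}$ remainder, and improves it to $\sigma_n^2$ when $\tau_n$ is small.

To prove the theorem we first treat a single schedule, and then bound the variances of our three constructions. The first lemma needs no prediction of the mean. It combines an elementary inequality of the type used by Fan et al. [2015] with the truncated squares familiar from Bentkus [2004].

**Lemma 2.** *Let $X,X'$ be i.i.d. with mean $\mu$ and values in an interval of length $b$. For $0<\lambda<1/b$,*

$$\mathbb E\exp\Big(\lambda(2\mu-X-X')-\frac{\lambda^2(X-X')^2}{2(1-b\lambda)}\Big)\le1.$$

*Proof.* Put $\xi=\mu-X$, $\xi'=\mu-X'$, $M=\max(\xi,\xi')$ and $d=|\xi-\xi'|$, so that $\xi+\xi'=2M-d$. Since $-\ln(1-x)\le x+x^2/(2(1-x))$ on $[0,1)$, the exponential is at most

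$$e^{2\lambda M}(1-\lambda d)=4\lambda^3\int_{\mathbb R}(M-y)_+(M-d-y)\,e^{2\lambda y}\,dy.$$

Considering the cases $y<M$ and $y\ge M$ shows that

$$(M-y)_+(M-d-y)=(\xi-y)(\xi'-y)-(y-\xi)_+(y-\xi')_+.$$

By independence and Jensen's inequality, its mean is $y^2-(\mathbb E(y-\xi)_+)^2\le y^2\mathbb 1_{y<0}$. Fubini's theorem and $4\lambda^3\int_{-\infty}^0y^2e^{2\lambda y}dy=1$ finish the proof. □

**Lemma 3.** *Fix a schedule $g$ of range $b$ and a budget $\ell_g>0$. With probability at least $1-3e^{-\ell_g}$, we have $|R_n-\hat R(g)|\le r(g)$ and, for all $v\in(0,b^2]$ with $v\ge V(g)$,*

$$r(g)\le\rho\sqrt{\frac{2vL_g(v)}n}+\frac{5bL_g(v)}{2n}. \tag{9}$$

*Proof.* Given $\mathcal F_t$, the variables $X_t,X_t'$ are i.i.d. with some mean $\mu_t$. They are $\mathcal F_{t+2}$-measurable, and $n(R_n-\hat R(g))=\sum_{t\in T}(2\mu_t-X_t-X_t')$. Fix $y,\ell>0$. Apply Lemma 2 successively along $T$ with $\lambda=1/(b+y)$, to the pairs and to their negatives. Markov's inequality gives, with probability at least $1-2e^{-\ell}$,

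$$|R_n-\hat R(g)|\le\frac{\hat V(g)}{2y}+\frac{(b+y)\ell}n. \tag{10}$$

We now use the standard peeling argument (see Howard et al. [2021]). For $i\ge0$ let $v_i=b^2\rho^{-i}$ and $l_i=\ell_g+2\ln(i+2)$, so that $\sum_ie^{-l_i}\le e^{-\ell_g}$. Use (10) with $\ell=l_i$ and $y=\sqrt{nv_i/(2l_i)}$. Also apply Lemma 1 to the variables $(X_t-X_t')^2$, whose conditional means are at most $\mathbb V(g_{t-1})+\mathbb V(g_t)$. With probability at least $1-3e^{-\ell_g}$, for all $i$,

$$\hat V(g)\le v_i\ \Longrightarrow\ |R_n-\hat R(g)|\le\sqrt{2v_il_i/n}+bl_i/n,$$

$$V(g)\le v_i\ \Longrightarrow\ \hat V(g)\le\big(\sqrt{v_i}+b\sqrt{l_i/(2n)}\big)^2.$$

For $v\in(0,b^2]$, the index $i=\lfloor\log_\rho(b^2/v)\rfloor$ satisfies $v\le v_i\le\rho v$ and $l_i\le L_g(v)$. The first implication therefore gives $|R_n-\hat R(g)|\le r(g)$. If $v\ge V(g)$, the second shows that

$$v'=\min\Big\{b^2,\big(\sqrt{\rho v}+b\sqrt{L_g(v)/(2n)}\big)^2\Big\}$$

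is allowed in (5). Since $v'\ge v$, we have $L_g(v')\le L_g(v)$. Substituting $v'$ and using $1+\sqrt\rho\le5/2$ proves (9). □

The next lemma is the central step.

**Lemma 4** (Funnel). *Formula (3) defines a schedule with $f_t-1\le g_t\le f_t$. For every $z$,*

$$\frac1n\sum_{t=1}^ng_t(z)^2\le\int_0^1\big(\Pi(x)-\mathbb 1_{\bar f(z)\le x}\big)^2dx. \tag{11}$$

*Moreover, for every sample and every $N$, some $K$-tuple in $\{(i-\frac12)/N:1\le i\le N\}$ gives $V(g)\le\rho G_n+1/N$.*

*Proof.* The function $g_t$ depends only on $f_1,\dots,f_t$. The two intervals in (3) have lengths $f_t/n$ and $(1-f_t)/n$, which gives the bounds on $g_t$. Since $\alpha_0=0$, $\beta_0=1$ and $\alpha_n=\beta_n=\bar f$,

$$\frac1n\sum_tg_t=\int_0^{\bar f}\Pi-\int_{\bar f}^1(1-\Pi)=\bar f-c.$$

The first interval in (3) lies below $\bar f(z)$ and the second lies above it. So $g_t(z)$ is the mean value of $\Pi(x)-\mathbb 1_{\bar f(z)\le x}$ over their union, a set of measure $1/n$. As $t$ varies, these sets partition $[0,1]$ up to endpoints. Jensen's inequality on each of them gives (11). Integrating over $z$,

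$$V(g)\le\int_0^1H(1-H)+\int_0^1(\Pi-H)^2=G_n+\int_0^1(\Pi-H)^2.$$

Let $\Pi_0$ be $H$ rounded to the nearest multiple of $1/K$, with ties rounded up. It is the empirical distribution function of $K$ points of $[0,1]$. The error $e=|\Pi_0-H|$ is at most $\min\{H,1-H,1/(2K)\}$, so

$$e^2=e(1-e)\,\frac e{1-e}\le\frac{H(1-H)}{K}.$$

Move each of the $K$ points to the nearest grid point. The resulting $\Pi$ satisfies $\int|\Pi-\Pi_0|\le1/(2N)$. Since $(\Pi-H)^2\le e^2+2|\Pi-\Pi_0|$, we get $\int(\Pi-H)^2\le G_n/K+1/N$. □

The right side of (11) is the continuous ranked probability score of the forecast $\Pi$ [Gneiting and Raftery, 2007]. Guessing a good forecast costs the second term of $L'$. The tracking schedule avoids this cost, as we now show by a drift argument in the style of Hajek [1982].

**Lemma 5** (Tracking). *The tracking construction is a schedule of range 5. With probability at least $1-\delta/4$, it satisfies $V(g)\le32G_n+20\ell_0/n$.*

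*Proof.* The $\tilde f_t$ are adapted, take values in $[0,1]$, and have average $\frac12+\frac14(\bar f-c)$. Lemma 4 therefore gives

$$\frac1n\sum_tg_t=\bar f-c,\qquad -2-e_t\le g_t\le3-e_t,\qquad\frac1n\sum_tg_t^2\le4|\bar f-c|.$$

It remains to bound $P|\bar f-c|$. Let $q_t(p)=\inf\{x:\mathcal D(F_t\le x)\ge p\}$. Since $0\le f_t\le1$, each increment of $q_t(p)$ in $t$ lies in $[0,1]$.

Let $D_t$ be either $m_t-q_t(7/8)$ or $q_t(1/8)-m_t$. In both cases $D_0=0$ and $D_{t+1}-D_t\le2$. On $\{D_t>0\}$, the rule defining $e_{t+1}$ gives $D_{t+1}-D_t\le-1$ with conditional probability at least $7/8$. Put $Y_t=(3/2)^{D_t}$. As $\frac18\cdot\frac94+\frac78\cdot\frac23<\frac78$,

$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le\tfrac78Y_t+\tfrac94.$$

Hence $\mathbb EY_n\le18$. With probability at least $1-\delta/4$, both versions of $D_n$ are at most $\log_{3/2}(144/\delta)\le5\ell_0$.

On this event, $c$ is within $5\ell_0/n$ of a point $y\in[q_n(1/8)/n,\ q_n(7/8)/n]$. We have $H\le7/8$ below $y$ and $H\ge1/8$ above $y$, so

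$$P|\bar f-y|=\int_0^yH+\int_y^1(1-H)\le8G_n.$$

Thus $V(g)\le4(8G_n+5\ell_0/n)$. □

**Lemma 6** (Smoothing). *Formula (4) defines a schedule with $0\le g_t\le\rho$ and $V(g)\le\rho\min\{V_n,(\sigma_n+a\tau_n)^2\}$.*

*Proof.* Taking $t=n$ in (4) gives $\sum_tg_t=F_n$ for any input. With $k=n-t$, formula (4) can be rewritten as

$$g_t=\frac{af_t+(k+1)g_{t-1}}{k+a}.$$

So $g_t=\sum_{s\le t}w_{ts}f_s$ with deterministic weights $w_{ts}\ge0$ satisfying $\sum_tw_{ts}=1$. For the input $f_t\equiv1$, the value $\rho=a/(a-1)$ is a fixed point of the recursion, so $\sum_sw_{ts}\le\rho$ by induction. Hence $0\le g_t\le\rho$. The Cauchy–Schwarz inequality gives $\mathbb V(g_t)\le\rho\sum_sw_{ts}\mathbb V(f_s)$, and so $V(g)\le\rho V_n$.

Write $\|h\|^2=\mathbb V(h)$ and split the input as $f_t=\bar f+(f_t-\bar f)$. By the bound just proved, the output for the constant input $\bar f$ has average variance at most $\rho\sigma_n^2$. Let $u_t$ be the output for $f_t-\bar f$, and put $U_t=\sum_{s\le t}u_s$ and $E_t=F_t-t\bar f$.

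By (4), $aE_t=ku_t+aU_t$. Using $2\langle u_t,U_t\rangle=\|u_t\|^2+\|U_t\|^2-\|U_{t-1}\|^2$, we find

$$a^2\|E_t\|^2=k(k+a)\|u_t\|^2+a(k+a)\|U_t\|^2-ak\|U_{t-1}\|^2.$$

For $k\ge1$ we have $E_t=k(\bar f-A_k)$. Dividing by $k(k+1)$ therefore gives

$$a^2\|A_k-\bar f\|^2\ge\|u_t\|^2+a\Big(\frac{\|U_t\|^2}k-\frac{\|U_{t-1}\|^2}{k+1}\Big).$$

Sum over $t<n$. The last terms telescope to $a\|U_{n-1}\|^2$, which equals $a\|u_n\|^2$ because $U_n=E_n=0$. Thus $\frac1n\sum_t\|u_t\|^2\le a^2\tau_n^2$. Minkowski's inequality gives $\sqrt{V(g)}\le\sqrt\rho\,\sigma_n+a\tau_n$. □

*Proof.* (Theorem 1) Apply Lemma 3 to every $g\in\mathcal G$. The tracking and smoothing schedules each contribute a failure probability of at most $\delta/4$. The funnel schedules together contribute at most $\frac\delta4\sum_NN^KN^{-K-1}\le\delta/4$, and Lemma 5 contributes $\delta/4$. Outside these events, $|R_n-\hat R(g)|\le r(g)$ for all $g\in\mathcal G$, including $\hat g$. We now use (9) three times, recalling that $L$ is decreasing and $\rho\le2$.

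For (6), take the power of two $N\in[K/\gamma_n,2K/\gamma_n)$. It is available in $\mathcal G$ because $1/n\le\gamma_n\le1/4$. By Lemma 4, some funnel schedule at this resolution has $V(g)\le\rho\gamma_n+\gamma_n/K\le\rho^2\gamma_n$. Take $v=\rho^2\gamma_n$, for which $L_g(v)\le L'$.

For (7), use the tracking schedule with $v=\min\{25,\ 32G_n+20\ell_0/n\}\ge\gamma_n$. This gives $r_n\le16\sqrt{G_nL(\gamma_n)/n}+(2\sqrt{40}+12.5)L(\gamma_n)/n$, and $2\sqrt{40}+12.5<26$.

For (8), use the smoothing schedule with $v=\rho s_n$. □

## 4 APPLICATION TO ONLINE LEARNING

### 4.1 Bounding the Average Risk

Let an online algorithm produce hypotheses $h_1,\dots,h_n$, and let $f_t(z)\in[0,1]$ be the loss of $h_t$ on $z$. Then $R_n$ is their average risk, and Theorem 1 applies directly. If the loss is convex in the prediction, Jensen's inequality shows that $\hat R(\hat g)+r_n$ also bounds the risk of $\frac1n\sum_th_t$.

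The bound of Cesa-Bianchi and Gentile [2008] has the variance factor $\hat R_n$, an estimate of $R_n$. Ours improves on this factor, since $G_n\le R_n(1-R_n)$. The bound of Howard et al. [2021] uses the mean of $(f_t(Z_{t+1})-\hat X_t)^2$ for predictable guesses $\hat X_t$. Each term has conditional expectation at least $\mathbb V(f_t)$, so this factor is at best $V_n$. By (1), $G_n\le V_n$ for every classification algorithm. A further gain occurs when the averages converge, even if the hypotheses do not.

**Corollary 1.** *Consider an infinite run in which $F_n/n\to f_\infty$ in $L^2(\mathcal D)$ almost surely. For fixed $K$, the factor $s_n$ in (8) converges almost surely to $\mathbb V(f_\infty)$.*

*Proof.* The assumption gives $\Delta_n:=\frac1n\max_{t\le n}\|F_t-tf_\infty\|\to0$. We have

$$\|A_k-\bar f\|=\frac{\|F_{n-k}-(n-k)\bar f\|}{k}\le\min\{1,2n\Delta_n/k\}.$$

Comparing the sum of squares with an integral gives $\tau_n^2\le4\Delta_n$. The claim follows from $\sigma_n^2\to\mathbb V(f_\infty)$ and $V_n\ge\sigma_n^2$. □

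This is the variance one would obtain by testing $\bar f$ on $n$ fresh examples. In comparison, $V_n=\sigma_n^2+\frac1n\sum_t\mathbb V(f_t-\bar f)$.

### 4.2 Optimality

Call a procedure *$\delta$-valid* if it maps the table $(f_t(Z_s))_{t\le n,\,s\le n+2}$ to an interval that contains $R_n$ with probability at least $1-\delta$, for every $\mathcal D$ and all adapted $f_t\in[0,1]$. Such a procedure may test every hypothesis on every example, past or future.

**Theorem 2** (Lower bound). *Let $\ell=\ln(1/\delta)\ge1$. Let $\nu$ be any law on $[0,1]$, and let $G$ be half its Gini mean difference. There are $\mathcal D$ and adapted $f_t$, with $\bar f$ having law $\nu$ under $\mathcal D$, on which every $\delta$-valid procedure satisfies the following.*

1. *If $0<\eta<1$ and $nG\ge4\ell/\eta^2$, then with probability at least $1-2\delta^{\eta^2/(1+\eta)}$ its half-length is at least $(1-\eta)^3\sqrt{G\ell/n}$. For a two-point law $\nu$, this improves to $(1-\eta)^3\sqrt{2G\ell/n}$.*
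2. *With probability at least $1-2\sqrt\delta$, its length is at least $\frac12(1-e^{-\ell/(2n+4)})$.*

*Proof.* **The data.** Let $z=(u,\varepsilon,\varepsilon')$ have independent coordinates under $\mathcal D=\mathcal D_0$, with $u$ uniform on $(0,1)$ and $\varepsilon,\varepsilon'$ Bernoulli($p$). We choose $p$ and functions $y(u),d(u)\ge0$ with $y+d\le1$, so that $y+\varepsilon d$ has law $\nu$. Put $v=p(1-p)\mathbb Ed$.

For a two-point law take $y$ and $d$ constant, which gives $v=G$. Otherwise take $p=1/2$, $y=Q(u/2)$ and $y+d=Q((1+u)/2)$, where $Q$ is the quantile function of $\nu$. Then $\mathbb Ed=2\int|x-Q(\frac12)|\,d\nu(x)\ge2G$ by the triangle inequality, so $v\ge G/2$.

**The learner.** Let $t_0(z)=n+1-\lceil nd\rceil$. Set $\tilde\varepsilon(z)=\varepsilon'$ if $z\in\{Z_1,\dots,Z_{t_0(z)}\}$, and $\tilde\varepsilon(z)=\varepsilon$ otherwise. Define

$$f_t(z)=n\int_{(t-1)/n}^{t/n}\big(\mathbb 1_{x<y}+\tilde\varepsilon(z)\mathbb 1_{x>1-d}\big)\,dx\in[0,1].$$

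The second term vanishes for $t<t_0(z)$, so the sequence is adapted. Its average equals $y+\varepsilon d$ outside a finite set, and therefore has law $\nu$.

**Part 1.** Keep the learner, and let $\mathcal D_\theta$ change only the mean of $\varepsilon$, to $p+\theta p(1-p)$. The target is then the constant $R^0+\theta v$, where $R^0$ is the mean of $\nu$.

Put $I_s=\mathbb 1_{s>t_0(Z_s)}$, a function of $u_s$. The $Z_s$ are almost surely distinct, so the table is a function of the independent triples $(u_s,\varepsilon'_s,I_s\varepsilon_s)$. Their likelihood ratio is

$$\Lambda=\prod_{s=1}^{n+2}\big(1+\theta I_s(\varepsilon_s-p)\big),\qquad\text{and}\qquad\sum_s\mathbb EI_s=\mathbb E\lceil nd\rceil+1\le n\mathbb Ed+2.$$

Take $\theta=\pm(1-\eta)^3\sqrt{2\ell/(nv)}$. The assumption gives $|\theta|\le\eta$ and $nv+\frac12\le(1+\eta)nv$. For $|x|\le\eta$, Taylor's formula gives

$$(1+x)^{-\eta}\le1-\eta x+\frac{\eta(1+\eta)x^2}{2(1-\eta)^3}.$$

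Consequently

$$\ln\mathbb E_0\Lambda^{-\eta}\le\frac{\eta(1+\eta)\theta^2(nv+\frac12)}{2(1-\eta)^3}\le\eta(1+\eta)^2(1-\eta)^3\ell\le\eta(1-\eta)\ell.$$

Let $B$ be the event that the interval misses $R^0+\theta v$. Validity gives $\mathbb P_\theta(B)\le e^{-\ell}$. By Hölder's inequality,

$$\mathbb P_0(B)^{1+\eta}\le\mathbb P_\theta(B)^\eta\,\mathbb E_0\Lambda^{-\eta}\le e^{-\eta^2\ell}.$$

So, with the stated probability, the interval contains both points $R^0\pm(1-\eta)^3\sqrt{2v\ell/n}$.

**Part 2.** Mix $\mathcal D_0$ with a new point of mass $q=1-e^{-\ell/(2n+4)}$. At this point let every loss equal 1 if $R^0\le1/2$, and 0 otherwise. The target moves by at least $q/2$. With probability $(1-q)^{n+2}=\sqrt\delta$ the new point is never drawn, and given this event the table has its original law. Under $\mathcal D_0$, the interval therefore misses the new target with probability at most $\sqrt\delta$. It misses $R^0$ with probability at most $\delta$. □

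Three conclusions follow.

- **The rate is optimal for every $\nu$.** Suppose $e^{-n}\le\delta\le2^{-12}$. Use part 1 with $\eta=1/2$ if $nG\ge16\ell$, and part 2 otherwise. With probability at least $1/2$, the half-length is at least a universal constant times $\sqrt{G\ell/n}+\ell/n$. Bound (7) with $K=1$ matches this with $\ell+\ln\ln(1/\gamma_n)$ in place of $\ell$, and so up to a constant when $\delta\le1/\ln n$.
- **The constant is optimal.** Fix $\nu$ with $G>0$, let $\ell\to\infty$ with $\ell/n\to0$, and let $K\to\infty$ slowly. Then (6) reads $(1+o(1))\sqrt{2G\ell/n}$. This is exact for every two-point law and within a factor $\sqrt2$ for every law.
- **The variance of $\bar f$ cannot replace $G_n$.** For $\nu$ uniform on $\{0,d\}$ we have $G=d/4$ and $\sigma_n^2=d^2/4$. Their ratio is unbounded as $d\to0$.

## 5 BOUNDING THE AVERAGE RISK OF THE PERCEPTRON

The gain can be computed exactly in a small example. Run the Perceptron with constant input 1, initial weight $1/2$, and labels $y_t\in\{-1,1\}$ with $\mathbb P(y_t=1)=p$. After step $t$ its weight is $y_t/2$, so its zero-one loss is $f_t(y)=(1-yy_t)/2$. With $\bar y=\frac1n\sum_{t\le n}y_t$,

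$$V_n=p(1-p),\qquad G_n=p(1-p)|\bar y|,\qquad\sigma_n^2=p(1-p)\bar y^2.$$

The mean of the last $k$ labels differs from $\bar y$ by at most $1/k$ in mean square. Hence $\mathbb E\tau_n^2\le(1+\ln n)/(4n)$, and $s_n/V_n\to(2p-1)^2$ in probability. For $p=0.3$, the variance factor is divided by $6.25$.

For $p=1/2$ the rate itself changes. Fix $K$ and $\delta$. By Markov's inequality and (8), with probability at least $1-2\delta$,

$$r_n=\mathcal O\Big(\frac{\sqrt{\ln n\,\ln\ln n}}n\Big).$$

Here the online losses $f_t(Z_{t+1})$ are independent fair bits, exactly as in the construction of Theorem 2 for $\nu$ uniform on $\{0,1\}$. For $\delta\le2^{-12}$ and large $n$, every $\delta$-valid interval computed from the online losses alone therefore has half-length at least of order $n^{-1/2}$, with probability at least $1/2$.

## 6 CONCLUSION AND OUTLOOKS

The average variance of the losses is not a barrier to certifying the average risk of an online learner. Given only the law of the averaged loss, the right quantity is its Gini mean difference. When the averaged loss converges, its variance can be reached.

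Our bound holds at a fixed horizon and uses $\mathcal O(n^2)$ loss evaluations instead of $2n$. We have not optimized the constants inside the logarithms, so when the hypotheses barely move, the specialized bounds cited in Section 1 can be narrower at a fixed $\delta$.

We leave open whether the iterated logarithm in (7) is necessary, and what the exact constant is for laws with more than two support points. Theorem 2 also does not cover procedures that can inspect or rerun the learning algorithm.
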